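# Duality for log-optimal anytime-valid E-values without an optimiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koolen and Grünwald showed that, on a finite alphabet, the best expected logarithm of an anytime-valid E-value equals the infimum Kullback-Leibler divergence from the stopped alternative to a mixture of stopped null distributions. We give a short proof for arbitrary nulls, including the case of infinite value. Its only tool is the inequality $\ln z\le z-1$. It needs no minimax theorem, compactness, differentiation or existence of an optimiser. We take any nearly optimal mixture and check directly that its likelihood ratio becomes valid after a small, explicit discount.

*Keywords:* E-value, Anytime-valid E-value, Duality, Reverse information projection

## 1. Introduction

To test a composite null by betting, one has to choose among many valid bets. Koolen and Grünwald [3] select the anytime-valid E-value of largest expected logarithm. Their main theorem [3, Theorem 5] identifies the resulting value with an infimum of Kullback-Leibler divergences. The contribution of this note is an elementary proof of that theorem.

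The existing proofs that we know follow one of two routes. The first exchanges a supremum and an infimum. This is done with Lagrange multipliers in [3, Appendix A], and with Sion's minimax theorem in the more general work of Ram et al. [8, Lemma 3.10]. The second constructs an exact optimiser and uses its first-order condition. Grünwald et al. [2], building on Li [6], do so on the divergence side, and Larsson et al. [5] on the E-value side. The finite-dimensional form of the second route gives the simplest earlier proof known to us (see Ramdas and Wang [9, Proposition 6.6] for finite nulls), and we take it as our benchmark.

We keep one classical idea from the second route, which is to perturb a mixture towards another element of the null. We apply it to an approximate minimiser, which exists by the definition of an infimum, and take a single step of fixed size. Estimates for approximate minimisers have their own history. Lindsay [7] relates the likelihood deficit of a mixture to its largest directional derivative, and Lardy et al. [4, Theorem 6] give conditions under which approximate reverse information projections yield approximate E-values. Our Lemma 3 is an estimate of this kind. What we add is a derivation in a few lines that presupposes no projection, so that the estimate can replace both the existence argument and the first-order condition.

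Section 2 recalls the definitions. Section 3 contains the whole proof and compares it with the benchmark. Section 4 gives two examples that explain the discount, and Section 5 discusses scope.

## 2. Setup and problem statement

We work in the setting of [3], and use none of its results.

### 2.1. Preliminaries

Fix a finite alphabet $\mathcal X$ and a horizon $T\ge1$, and let $\mathcal X^{\le T}$ be the finite set of sequences of length $0,\dots,T$. A *process* is a real function on $\mathcal X^{\le T}$. A *randomised stopping time* is a process $\tau$ with values in $[0,1]$ that equals $1$ on $\mathcal X^T$; it gives the conditional probability of stopping at each sequence. Stopping a distribution $P$ on $\mathcal X^T$ by $\tau$ produces the distribution

$$
P^\tau(x^m)=P(x^m)\,\tau(x^m)\prod_{i=0}^{m-1}\bigl(1-\tau(x^i)\bigr)
$$

on $\mathcal X^{\le T}$, where $P(x^m)$ is the probability of the prefix $x^m$. From here on, $x$ denotes a sequence of any length up to $T$. The *null* $\mathcal H$ is an arbitrary set of distributions on $\mathcal X^T$.

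**Definition 1.** A process $E\ge0$ is an *anytime-valid E-value* for $\mathcal H$, or *valid* for short, if $\sum_xP^\tau(x)E(x)\le1$ for all $P\in\mathcal H$ and all randomised stopping times $\tau$. The set of valid processes is $\mathcal E_{\mathcal H}$.

Let $\mathcal B$ consist of the mixtures $\mathbb E_{(P,\tau)\sim w}[P^\tau]$, where $w$ is a prior on pairs $(P,\tau)$ with $P\in\mathcal H$. This set is convex and contains every $P^\tau$. Averaging the constraints of Definition 1 shows that, for $E\ge 0$,

$$
E\in\mathcal E_{\mathcal H}\quad\Longleftrightarrow\quad\sum_xp(x)E(x)\le1\ \text{ for all }p\in\mathcal B.\tag{1}
$$

### 2.2. The primal and dual problems

Fix an *alternative*, consisting of a distribution $Q$ on $\mathcal X^T$ and a randomised stopping time $\sigma$. We abbreviate

$$
q=Q^\sigma,\qquad S=\{x: q(x)>0\},\qquad a=\min_{x\in S}q(x)>0.
$$

We write $\sum_S$ for a sum over $x\in S$ with the argument $x$ suppressed.

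**Problem 2** (Primal and dual values). Determine

$$
V=\sup_{E\in\mathcal E_{\mathcal H}}\mathbb E_Q[\ln E_\sigma]\qquad\text{and}\qquad D=\inf_{r\in\mathcal B}\mathrm{KL}(q\|r),
$$

where $\mathbb E_Q[\ln E_\sigma]=\sum_Sq\ln E$ and $\mathrm{KL}(q\|r)=\sum_Sq\ln(q/r)$.

As usual, $\ln0=-\infty$, and $\mathrm{KL}(q\|r)$ is finite exactly when $r$ is positive on $S$. For such $r$ we regard $q/r$ as a process, equal to zero outside $S$.

## 3. Equivalence results

We first turn a nearly optimal mixture into a valid process. We use $\ln z\le z-1$ at $z=1/(1+y)$ and at $z=1+y$, which gives

$$
\frac{y}{1+y}\le\ln(1+y)\le y\qquad(y\ge0).\tag{2}
$$

**Lemma 3** (Discounted likelihood ratio). *Let $D<\infty$ and $0<\eta<\frac12$. If $r\in\mathcal B$ satisfies $\mathrm{KL}(q\|r)\le D+a\eta^2$, then $(1-2\eta)\,q/r$ is valid.*

**Proof.** Fix $p\in\mathcal B$. Put $u=p/r$ on $S$, $c=\sum_Squ$ and $t=a\eta$. By (1), we must show that $(1-2\eta)c\le1$.

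No term of a non-negative sum exceeds the sum, so $au\le c$, that is, $tu\le\eta c$ on $S$. Also, $r'=(r+tp)/(1+t)$ lies in $\mathcal B$, so $\mathrm{KL}(q\|r')\ge D$. These two facts and the two halves of (2) give

$$
\frac{tc}{1+\eta c}\;\le\;\sum_Sq\ln(1+tu)\;=\;\mathrm{KL}(q\|r)-\mathrm{KL}(q\|r')+\ln(1+t)\;\le\;a\eta^2+t.\tag{3}
$$

The right-hand side equals $t(1+\eta)$, which is at most $t/(1-\eta)$. Hence $(1-\eta)c\le1+\eta c$, as required. $\square$

The main theorem follows.

**Theorem 4** (Primal-dual equivalence; [3, Theorem 5]). *For finite $\mathcal X$, every null $\mathcal H$ and every alternative $(Q,\sigma)$,*

$$
\sup_{E\in\mathcal E_{\mathcal H}}\mathbb E_Q[\ln E_\sigma]=\inf_{\bar P\in\mathcal B}\mathrm{KL}(Q^\sigma\|\bar P),
$$

*where the common value may be $+\infty$.*

**Proof.** To see that $V\le D$, take a valid $E$ and any $r\in\mathcal B$. If either vanishes somewhere on $S$, then $\sum_Sq\ln E\le\mathrm{KL}(q\|r)$ holds trivially. Otherwise, $\ln z\le z-1$ and (1) give

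$$
\sum_Sq\ln E-\mathrm{KL}(q\|r)=\sum_Sq\ln\frac{rE}{q}\le\sum_S(rE-q)\le0.
$$

We now show that $V\ge D$. If some $x\in S$ has probability zero under all of $\mathcal B$, then $1+k\mathbf 1_{\{x\}}$ is valid for every $k>0$, so $V=\infty$ and we are done. Otherwise, choose for each $x\in S$ an element of $\mathcal B$ that is positive at $x$. Their average is positive on $S$, so $D<\infty$. For $0<\eta<\frac12$, take $r\in\mathcal B$ with $\mathrm{KL}(q\|r)\le D+a\eta^2$. By Lemma 3,

$$
V\ge\sum_Sq\ln\frac{(1-2\eta)q}{r}=\mathrm{KL}(q\|r)+\ln(1-2\eta)\ge D+\ln(1-2\eta).
$$

Now let $\eta\downarrow0$. $\square$

*Comparison with the first-order proof.* The inequality $V\le D$ and the treatment of the infinite case are standard, and the benchmark proof needs them too. For the remaining inequality, it takes four steps:

1. Pass to the closure of $\mathcal B$, because the infimum need not be attained in $\mathcal B$ (see Section 4.1).
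2. Obtain a minimiser $r^*$ there from compactness and lower semicontinuity.
3. Use continuity at $r^*$ to check that taking the closure did not lower the infimum.
4. Differentiate along segments from $r^*$ to show that $q/r^*$ is valid, as for log-optimal portfolios [1, Theorem 16.2.2].

The chain (3) replaces all four. In the first-order proof the step size tends to zero. Any fixed optimisation error would then swamp the gain from the step, so an exact minimiser is needed. Here the bound $au\le c$ controls the perturbation by the very quantity we want to estimate. One positive step size therefore serves for every $p\in\mathcal B$, and an approximate minimiser is enough.

*The log-optimal E-value.* Theorem 4 asserts only an equality of values. The optimal process, which the earlier proofs find along the way, can be recovered afterwards (proof in Appendix A).

**Corollary 5** (Attainment). *Let $D<\infty$, and let $r_k\in\mathcal B$ satisfy $\mathrm{KL}(q\|r_k)\to D$. Then $q/r_k$ converges to a valid process that attains $V$.*

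## 4. Examples

Two examples show that the discount in Lemma 3 is necessary and has the right order. In both, $\mathcal X=\{0,1\}$, $T=1$, and $\sigma$ stops after the single outcome.

### 4.1. A null with no optimal prior

Take $\mathcal H=\{\mathrm{Ber}(\theta):0<\theta<\frac12\}$ and $Q=\mathrm{Ber}(1)$. As $r$ ranges over $\mathcal B$, the probability $r(1)$ ranges over $[0,\frac12)$. Thus $D=\ln2$, and no mixture attains it. Every valid process has $E(1)\le2$, while every likelihood ratio has $q(1)/r(1)>2$. So no $q/r$ with $r\in\mathcal B$ is valid without a discount.

### 4.2. The size of the discount

Take $\mathcal H=\{\mathrm{Ber}(0),\mathrm{Ber}(1)\}$ and $Q=\mathrm{Ber}(a)$ with $0<a\le\frac12$. Then $q\in\mathcal B$, so $D=0$. For $0<\eta<\frac12$, let $r=\mathrm{Ber}\bigl((1-\eta/2)a\bigr)\in\mathcal B$. Since $r(0)\ge\frac12$ and $r(1)\ge\frac a2$,

$$
\mathrm{KL}(q\|r)\le\sum_Sq\Bigl(\frac qr-1\Bigr)=\frac{(a\eta/2)^2}{r(0)\,r(1)}\le a\eta^2.
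$$

Hence $r$ meets the hypothesis of Lemma 3. The expectation of $q/r$ under $\mathrm{Ber}(1)$ is $1/(1-\eta/2)$. The factor $1-2\eta$ therefore cannot be raised above $1-\eta/2$, however small $a$ is.

## 5. Discussion

We close with three remarks on the argument.

- What is used about the null? Only the convexity of $\mathcal B$ and the equivalence (1). Both also hold for the set of finite mixtures, so restricting to finitely supported priors leaves the infimum unchanged. The constants in Lemma 3 do not depend on $\mathcal H$.

- Where is finiteness used? It ensures that $a>0$ and that the average in the proof of Theorem 4 is finite. The proof thus applies unchanged to a countable alphabet when $Q^\sigma$ has finite support. It does not cover alternatives of infinite support, for which we refer to [2, 4, 5, 8].

- The move from $r$ to $r'$ is a Frank-Wolfe step. The bound $au\le c$ is an elementary relative of a property of logarithmically homogeneous barriers, due to Nesterov and Nemirovskii, which Zhao and Freund [10, Lemma 2.1, (P5)] use to analyse that algorithm. In computational terms, Lemma 3 says how accurately the dual problem must be solved to obtain an exactly valid E-value with a prescribed loss in expected logarithm.

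## Appendix A. Proof of Corollary 5

Fix $0<\eta<\frac12$. For all large $k$ and $l$, both $r_k$ and $r_l$ meet the hypothesis of Lemma 3. By (1), each of $\sum_Sq\,r_k/r_l$ and $\sum_Sq\,r_l/r_k$ is then at most $1/(1-2\eta)$. Since $r_kr_l\le1$,

$$
a\sum_S(r_k-r_l)^2\le\sum_Sq\Bigl(\frac{r_k}{r_l}+\frac{r_l}{r_k}-2\Bigr)\le\frac{4\eta}{1-2\eta}.
$$

As $\eta$ was arbitrary, $(r_k)$ is Cauchy on $S$. Its limit $r^*$ is positive on $S$, since otherwise $\mathrm{KL}(q\|r_k)\to\infty$. Hence $q/r_k$ converges to $E^*=q/r^*$, and $\sum_Sq\ln E^*=D=V$.

Finally, for every $p\in\mathcal B$ and $0<\eta<\frac12$, Lemma 3 gives $\sum_SpE^*=\lim_k\sum_Sp\,q/r_k\le1/(1-2\eta)$. Letting $\eta\downarrow0$ shows that $E^*$ is valid. $\square$
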